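\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Col}{\mathsf{Col}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\FDR}{\mathsf{FDR}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sc}{S^{\mathsf c}}
\newcommand{\calb}{\mathrm{cal}}
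\newcommand{\sel}{\mathrm{sel}}
\def\ba{\bm a}\def\bb{\bm b}\def\be{\bm e}\def\bh{\bm h}\def\br{\bm r}
\def\bu{\bm u}\def\bv{\bm v}\def\bw{\bm w}\def\bx{\bm x}\def\by{\bm y}\def\bz{\bm z}
\def\bA{\bm A}\def\bB{\bm B}\def\bC{\bm C}\def\bD{\bm D}\def\bF{\bm F}\def\bG{\bm G}
\def\bI{\bm I}\def\bJ{\bm J}\def\bO{\bm O}\def\bP{\bm P}\def\bQ{\bm Q}\def\bR{\bm R}
\def\bS{\bm S}\def\bU{\bm U}\def\bX{\bm X}\def\bZ{\bm Z}
\def\bbeta{\bm\beta}\def\bmu{\bm\mu}\def\brho{\bm\rho}\def\bzeta{\bm\zeta}
\def\bGa{\bm\Gamma}\def\bLa{\bm\Lambda}\def\bOm{\bm\Omega}
\def\bSi{\bm\Sigma}\def\bTh{\bm\Theta}\def\bXi{\bm\Xi}
\def\mTh{\bar{\bm\Theta}}

\title[One fit is enough for deep feature selection]{One Fit Is Enough for Deep Feature Selection:\\ Exact Tests and Optimal Power under Unknown Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that one training run of an arbitrary neural network yields an exact test for every feature. The network is trained on a random orthonormal basis of the space spanned by the features and a few dummy columns. Its importance vector, mapped back to the features, gives null statistics with exactly the joint Student law of least squares. This holds for Gaussian features with any unknown covariance, for any response, architecture, optimizer and attribution method, as soon as there are more samples than features. It gives finite-sample control of the false discovery rate (FDR) without sample splitting or refitting.

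The asymptotic power depends on the network only through its alignment with the signal subspace. A second group of dummies selects the best-aligned architecture and stopping time, and exactness is preserved. Finally, we prove that fitting once loses nothing. In multi-index models of proportional dimension, outside a vanishing fraction of dimensions, a Bayesian network that does not know the link attains the maximin power of all valid tests, provided every signal direction is weakly learnable. The competing tests may know the link and refit without limit. This last network is not computationally efficient, and exactness relies on a Gaussian-type invariance of the design.
\end{abstract}

\maketitle

\section{Introduction}
A trained neural network ranks its input features at little extra cost, through input gradients or some other attribution method. Turning the ranking into discoveries with a controlled false discovery rate (FDR) is much harder, because the null distribution of an importance score depends on a training process that we can rarely analyze.

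Sawaya \cite{sawaya} found a way around this difficulty. If the design is invariant under the rotations that fix the signal directions, then stochastic gradient descent (SGD) on a network with a dense first layer passes this symmetry on to the input gradients. Null coordinates are then asymptotically normal, whatever the later layers do. Mirror statistics from two halves of the data control the FDR asymptotically, under a signal condition that requires a constant fraction of relevant features.

The invariance forces each null feature to be uncorrelated with all the others, and some such restriction is needed for that method. In a linear model with covariance $\bSi$ and coefficients $\bbeta$, one gradient step from zero gives a multiple of $\bX^\top\by$. Its mean is proportional to $\bSi\bbeta$, which need not vanish on null features. Four questions are left open in \cite{sawaya}: correlated features, data-dependent stopping, other attribution methods, and the effect of the architecture on power.

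We treat all four with one construction. Instead of assuming the symmetry, we create it by \emph{masking} the design before training. Our \textbf{main contributions} are as follows, where $m$ is the sample size and $n$ the number of features.
\begin{itemize}
\item \emph{An exact null law from one fit} (Theorem~\ref{thm:exact}). For any learner and any $m\ge n+1$, the null statistics have the Student law, or the Hotelling law if the learner returns several directions. The covariance and the response model are arbitrary and unknown. A special case is an exact test based on the logistic maximum likelihood estimator.
\item \emph{Finite-sample FDR control} (Theorem~\ref{thm:fdr}). There is no condition on signal strength, sparsity or the latent dimension.
\item \emph{A power formula and a way to choose the network} (Theorem~\ref{thm:power}). Asymptotic power is an explicit function of the alignment between the learned and true directions. Among subexponentially many architectures and stopping times, the best-aligned one can be chosen on the same data.
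\item \emph{Optimality among all valid tests} (Theorem~\ref{thm:opt}). We identify the limit experiment for testing one feature in a multi-index model of proportional dimension. With a suitable learner, which does not know the link, our test becomes the chi-squared test of that experiment. The best possible test thus reduces to the best possible estimator.
\end{itemize}

The main restriction is Assumption~\ref{asmp:loi}. It allows any column correlation, but the part of the design that is irrelevant to the response must be spherical across rows. It neither contains nor is contained in the assumption of \cite{sawaya}, which allows general row dependence. Also, Theorem~\ref{thm:opt} concerns the worst case over the other coefficients. Methods that exploit their sparsity can do better when they are sparse.

\subsection{Related works}

\subsubsection{Exact inference with black-box learners.}
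Model-X knockoffs and the conditional randomization test (CRT) \cite{candes} are exact when the law of the features is known. Neural versions of knockoffs include \cite{lu,luo,zou}. The CRT refits the learner for every feature and every resample. Distillation reduces this to one fit per feature \cite{liu}, and the holdout test uses one fit but splits the sample \cite{tansey}. Semi-knockoffs avoid the split and rely on conditional expectations that must be known or estimated \cite{reyero}.

For Gaussian features with unknown covariance, the closest work is that of Huang and Janson \cite{huang}. They condition on the Gram matrix and construct exact knockoffs when $m>2n$. Their method also fits once, but it doubles the dimension and gives no individual $p$-values. The CRT can be conditioned in the same way \cite{mcrt}, at the price of refitting. We borrow the conditioning, and the random orthonormal columns, from \cite{barber,huang}. Rotation tests \cite{lauter,langsrud} and artificial null variables \cite{wu,koka} are also established tools. The equivariance step comes from \cite{sawaya,zhao}, and the passage from $p$-values to FDR control uses conditional calibration \cite{fithian}. To our knowledge, the resulting exact law for arbitrary learners is new.

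\subsubsection{High-dimensional inference and power.}
Asymptotic normality in the proportional regime is known for the logistic maximum likelihood estimator \cite{sur,zhao} and for various estimators in single-index models \cite{bellec,sui}. Data splitting avoids the estimation of the asymptotic variance \cite{dai}. The power of the CRT has been computed for particular statistics in the linear model \cite{wang}, and the best CRT against a fully specified alternative is known \cite{katsevich}. Theorem~\ref{thm:opt} instead compares all valid tests in the presence of a high-dimensional nuisance parameter. Its proof uses three known ideas: a weak Gaussian side channel decorrelates a posterior \cite{eldan,elalaoui}; concentration of the free energy gives concentration of overlaps \cite{barbier}; and typical projections of a decorrelated measure are Gaussian \cite{diaconis}. It needs no formula for the limiting overlap.

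\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$. The set $\St(m,n)$ consists of the $m\times n$ matrices with orthonormal columns, and $O(n)=\St(n,n)$. ``Uniform'' refers to the invariant probability measure. The projections onto a subspace $\cV$ and onto its complement are $\bP_{\cV}$ and $\bP_{\cV}^\perp$. For $n<N$ we embed $\R^n$ in $\R^N$ by appending zeros. The symbol $\preceq$ denotes the semidefinite order, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product.

\section{Problem formulation}
We observe a design $\bX=(\bx_1,\ldots,\bx_m)^\top\in\R^{m\times n}$ and responses $\by=(y_1,\ldots,y_m)$.

\begin{definition}[Multi-index model]
Let $\bB=(\bb_1,\ldots,\bb_n)^\top\in\R^{n\times q^*}$ have full column rank. The data follow the multi-index model with matrix $\bB$ if $\by$ is independent of $\bX$ given $\bX\bB$. The relevant features form the set $S=\{j:\bb_j\neq\bm0\}$, and the others are null.
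\end{definition}

The latent dimension $q^*$ is unrestricted. In particular, suppose the observations are i.i.d.\ and $\bx_i$ has a positive density. Delete from $\bI_n$ each column $j$ for which $y_i$ is independent of $x_{ij}$ given the other features. The remaining matrix is a valid choice of $\bB$, so the usual model-free null hypotheses are covered. For a selected set $\hat S$, let
\[
\FDR=\E\left[\frac{|\hat S\cap\Sc|}{|\hat S|\vee1}\right].
\]

\begin{definition}[Learner]
A learner is a measurable map that takes a matrix $\bZ\in\R^{m\times N}$, the responses $\by$ and independent randomness, and returns $L$ \emph{candidates} $\bXi_1,\ldots,\bXi_L\in\R^{N\times s}$, each of rank $s$.
\end{definition}

The basic case is $L=s=1$, where the candidate is the input sensitivity $\sum_i\nabla f(\bz_i)$ of a network $f$ trained on $(\bZ,\by)$, as in \cite{sawaya}. Any other attribution vector can replace it. With $s>1$, a candidate can be the first-layer weight matrix or the leading eigenvectors of $\sum_i\nabla f(\bz_i)\nabla f(\bz_i)^\top$. With $L>1$, the list can contain every iterate of several architectures. We assume nothing about how the candidates are computed. ``One fit'' means that the learner is called once, for all features together.

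\section{Theoretical background}
\label{sec:theory}

\begin{assumption}[$\bB$-left orthogonal invariance]
\label{asmp:loi}
The matrix $\bX$ has rank $n$ almost surely. Conditionally on $(\bX\bB,\by)$, it has the same law as $\bU\bX$ for every $\bU\in O(m)$ with $\bU\bX\bB=\bX\bB$.
\end{assumption}

This holds in every multi-index model with i.i.d.\ rows $\bx_i\sim\cN(\bm0,\bSi)$, $\bSi\succ\bm0$. Indeed,
\[
\bX=\bX\bB(\bB^\top\bSi\bB)^{-1}\bB^\top\bSi+\bm E,
\]
where $\bm E$ has i.i.d.\ centered Gaussian rows and is independent of $(\bX\bB,\by)$. Only the sphericity of the remainder $\bm E$ matters. The relevant part $\bX\bB$ may be discrete, heavy-tailed or dependent across rows.

We now define the mask. Choose integers $k\ge s$ and $k'\ge0$ with $N=n+k+k'\le m$. Draw $\bD\in\St(m,k+k')$ uniformly subject to $\bD^\top\bX=\bm0$, and draw $\bO\in O(N)$ uniformly, both with fresh randomness. Set
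\begin{equation}
\label{eq:mask}
\bR=(\bX^\top\bX)^{1/2},\qquad \bF=[\,\bX\bR^{-1},\ \bD\,],\qquad \bZ=\sqrt m\,\bF\bO^\top.
\end{equation}
The learner sees only $(\bZ,\by)$. The index $\bX\bB$ is still a linear function of the columns of $\bZ$, so a network with a dense first layer can still represent the signal.

We map the candidates back by
\[
\bOm_l=\bO^\top\bXi_l(\bXi_l^\top\bXi_l)^{-1/2}\in\St(N,s).
\]
Coordinates $n+1,\ldots,n+k$ are the \emph{calibration dummies}, and the last $k'$ coordinates are the \emph{selection dummies}. The subscripts $\calb$ and $\sel$ denote the corresponding rows. Let $\bOm$ be the first $\bOm_l$ that minimizes $\|(\bOm_l)_{\sel}\|_F$. When $L=1$ we may take $k'=0$. For $j\in[n]$, define
\begin{equation}
\label{eq:stat}
\ba_j=\frac{\bR^{-1}\be_j}{\|\bR^{-1}\be_j\|},\qquad
T_j^2=k\,\ba_j^\top\bOm\,(\bOm_{\calb}^\top\bOm_{\calb})^{-1}\bOm^\top\ba_j .
\end{equation}
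Set $T_j=0$ if $\bOm_{\calb}$ has rank less than $s$. Let $p_j$ be the upper tail probability of $(k-s+1)T_j^2/(ks)$ under the $F$ distribution with $(s,k-s+1)$ degrees of freedom. For $s=1$ this is a two-sided $t$-test with $k$ degrees of freedom.

In these coordinates the signal subspace is $\cV=\Col(\bR\bB)\subset\R^N$. Since $\bB^\top\bR\ba_j$ is a positive multiple of $\bb_j$, feature $j$ is null exactly when $\ba_j\perp\cV$.

\begin{proposition}
\label{prop:inv}
Suppose that Assumption~\ref{asmp:loi} holds. For any learner, conditionally on $(\bR,\bZ,\by)$, the lists $(\bOm_l)_{l\le L}$ and $(\bU\bOm_l)_{l\le L}$ have the same law for every $\bU\in O(N)$ that fixes $\cV$ pointwise.
\end{proposition}

The learner therefore cannot tell a null direction from a dummy. Whatever it does, the noise in its output is spherical, and the dummies measure the size of that noise.

\begin{theorem}
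\label{thm:exact}
Suppose that Assumption~\ref{asmp:loi} holds. For any learner, conditionally on $(\bR,\bZ,\by)$ and on the event that $\bOm_{\calb}$ has rank $s$,
\[
(T_j^2)_{j\in\Sc}\overset{\mathrm d}{=}
\Bigl(k\,\ba_j^\top\bG(\bG_{\calb}^\top\bG_{\calb})^{-1}\bG^\top\ba_j\Bigr)_{j\in\Sc},
\]
where $\bG\in\R^{N\times s}$ has i.i.d.\ $\cN(0,1)$ entries. In particular, each null $p_j$ is exactly uniform on this event, and equals one off it.
\end{theorem}

The right-hand side is the joint law of the null test statistics in a Gaussian linear model with Gram matrix $\bX^\top\bX$, $s$ responses and $k$ residual degrees of freedom. All proofs are in Appendix~\ref{sec:proofs}.

\begin{example}[Linear regression]
Take $k=m-n$ and $k'=0$, and let the learner be least squares. Then $\bOm$ is proportional to $\bF^\top\by$, and $T_j^2$ is the square of the classical $t$-statistic.
\end{example}

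\begin{example}[Logistic regression]
Maximum likelihood commutes with invertible linear recodings of the design, so no mask needs to be computed. Take $k'=0$ and fit a logistic regression on $[\bX,\bD]$, with coefficients $(\hat\bbeta,\hat{\bm\gamma})$. Given that the estimator exists and $\hat{\bm\gamma}\ne\bm0$, every null feature satisfies
\[
\frac{k\,\hat\beta_j^2}{\|\hat{\bm\gamma}\|^2\,[(\bX^\top\bX)^{-1}]_{jj}}\sim F_{1,k}.
\]
This is a finite-sample counterpart of the null limit in \cite{sur,zhao}. It needs no estimate of the signal strength and remains exact if the logistic model is wrong.
\end{example}

\begin{remark}[Variants]
Theorems~\ref{thm:exact}--\ref{thm:power} use the design only through Proposition~\ref{prop:inv}, which also holds in three other settings. (i) Responses may be missing for a fixed set of rows, so unlabeled rows count towards $m$. (ii) For Gaussian rows with an unknown mean, center $\bX$ and draw $\bD$ orthogonal to $\bm1$. The proof then runs in $\bm1^\perp$ and needs $m\ge N+1$. (iii) For Gaussian rows with known $\bSi$, take $\bR=(m\bSi)^{1/2}$ and i.i.d.\ $\cN(0,1/m)$ dummies. Then $m$ is unrestricted.
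\end{remark}

\section{Methodology}
The $p$-values are dependent, but their dependence is known. Let $\cE_j\subset\R^N$ be spanned by $\ba_j$ and the calibration coordinates. Let $\bU_j$ be a uniform orthogonal transformation of $\cE_j$, extended by the identity on $\cE_j^\perp$.

\begin{definition}
A selection rule $\hat S(\bOm)$, which may use $\bR$ and auxiliary randomness, is \emph{calibrated} at level $\alpha\in(0,1)$ if, for every $j\in[n]$ and every fixed $\bOm$,
\begin{equation}
\label{eq:calib}
\E\left[\frac{\bm1\{j\in\hat S(\bU_j\bOm)\}}{|\hat S(\bU_j\bOm)|\vee1}\right]\le\frac\alpha n .
\end{equation}
\end{definition}

The expectation in \eqref{eq:calib} involves no unknown parameter and no further call to the learner. The Benjamini--Yekutieli (BY) rule \cite{by} is calibrated, as we check in Appendix~\ref{sec:pf-fdr}. Fithian and Lei \cite{fithian} raise each threshold until the conditional contribution of its hypothesis to the FDR reaches $\alpha/n$. If the conditioning statistic is the orbit of $\bOm$ under $\bU_j$, the proof of their Theorem~2 gives \eqref{eq:calib} for their dBH and dBY rules. By their Theorem~3, dBY always contains the BY selection.

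\begin{algorithm}[H]
\caption{Feature selection from one fit}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data $(\bX,\by)$, a learner, numbers $k,k'$ of dummies, and a level $\alpha$.
\STATE Form the masked design $\bZ$ in \eqref{eq:mask}.
\STATE Run the learner on $(\bZ,\by)$ and compute $\bOm_1,\ldots,\bOm_L$.
\STATE Keep the candidate with the least weight on the selection dummies.
\STATE Compute $p_1,\ldots,p_n$ from \eqref{eq:stat} and apply a calibrated rule.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:fdr}
Under Assumption~\ref{asmp:loi}, Algorithm~\ref{alg:main} satisfies $\FDR\le\alpha|\Sc|/n$ for every learner.
\end{theorem}

\section{Power analysis}

\subsection{Which network should be used}
Let $\bTh=\bR\bB(\bB^\top\bR^2\bB)^{-1/2}$, whose columns form an orthonormal basis of $\cV$. Define the \emph{effect} of feature $j$ and the \emph{alignment} of candidate $l$ by
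\[
\bh_j=\sqrt n\,\bTh^\top\ba_j
=\frac{\sqrt n\,(\bB^\top\bX^\top\bX\bB)^{-1/2}\bb_j}{[(\bX^\top\bX)^{-1}]_{jj}^{1/2}},
\qquad
\br_l=\bTh^\top\bOm_l\bOm_l^\top\bTh .
\]
When $q^*=s=1$, the alignment is the squared cosine between the learned score $\bZ\bXi_l$ and the true index $\bX\bB$. Write $\br$ for the alignment of the selected candidate. If $\br\prec\bI$, set
\begin{equation}
\label{eq:lambda}
\lambda_j=\frac{N-q^*}{n}\;\bh_j^\top\br(\bI-\br)^{-1}\bh_j .
\end{equation}
Let $\Psi_s(\lambda)$ be the power of the level-$\alpha$ chi-squared test with $s$ degrees of freedom at noncentrality $\lambda$.

\begin{theorem}
\label{thm:power}
Suppose that Assumption~\ref{asmp:loi} holds, $s$ and $\alpha$ are fixed, $k'=k\to\infty$, and $\log L=o(k)$. The following holds for any learners.
\begin{enumerate}
\item[(a)] The selected candidate satisfies $s-\tr\br\le(1+o_p(1))\min_l(s-\tr\br_l)$.
\item[(b)] If $\pr(\br\prec\bI)\to1$ and $\|\bh_j\|^2=o_p(n)$, then $\pr(p_j\le\alpha)=\E\Psi_s(\lambda_j)+o(1)$.
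\item[(c)] If $\pr(\br\prec\bI)\to1$, $n\to\infty$ and $\log n=o(k)$, then with probability tending to one the BY rule selects every feature with $\lambda_j\ge9\log n$.
\end{enumerate}
\end{theorem}

For a given $s$, depth, width, attention and training time thus affect these power bounds only through $\br$. The trace of $\br$ can be maximized without knowing the link and without holding out any observation.

\begin{example}[An even signal]
\label{ex:even}
Let $\bx_i\sim\cN(\bm0,\bSi)$ be i.i.d., and let $y_i$ depend on $u_i=\bbeta^\top\bx_i\sim\cN(0,1)$ through a fixed link. Suppose that $|\psi|\le1/2$, $\E\psi(y_i)=0$ and $\E[\psi(y_i)u_i^2]>0$. The response may be uncorrelated with every feature. Train $f(\bz)=(\bw^\top\bz)^2$ from a Gaussian initialization by gradient descent with unit step on the average of $-\psi(y)f(\bz)/2$. Take $\log n\ll k'=k\le n$. There is a constant $C$, independent of $\bSi$, with the following property. If $m\ge Cn$, then after $\lceil C\log m\rceil$ steps the BY rule selects, with probability tending to one, all features with
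\[
\beta_j^2\,\Var(x_{ij}\mid\bx_{i,\setminus j})\ge C\,\frac{\log n}{m}.
\]
\end{example}

\subsection{Comparison with all valid tests}
A CRT can tailor a new fit to each feature, so it might be expected to beat any single fit. We show that it does not.

As in classical regression, we evaluate level and power conditionally on the Gram matrix. Fix $q^*$ and an arbitrary $\bR\succ\bm0$, and let $\bX=\bQ\bR$ with $\bQ$ uniform on $\St(m,n)$. This is the conditional law of a Gaussian design with any covariance. Normalize $\bB$ by $\bB^\top\bR^2\bB=m\bI$. Given $\bX$, let the $y_i$ be independent with density $g(\cdot\mid\bu_i)$ with respect to a fixed measure, where $\bu_i=\bB^\top\bx_i$.

A test of feature $j$ has \emph{level $\alpha$} if it rejects with probability at most $\alpha$ for every such $\bB$ with $\bb_j=\bm0$. It may know $g$ and use unlimited computation. This class contains every CRT that conditions on the Gaussian sufficient statistic.

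Our learner knows $q^*$ but not $g$. It uses a prior $\pi$ on links, which we think of as a prior on the layers after the first. The cost of this prior at $g$ is
\[
\gamma_m(g)=\E\log\frac{\prod_{i}g(y_i\mid\bu_i)}{\int\prod_{i}g'(y_i\mid\bu_i)\,\pi(\mathrm dg')},
\]
which does not depend on $n$, $\bR$ or $\bB$. Fix a sequence $\tau_m$ with $m^{3/4}\le\tau_m=o(m)$.

\begin{assumption}[Link]
\label{asmp:link}
(i) The density $g(y\mid\bu)$ is positive and continuously differentiable in $\bu$. For some $C_0$ and all $\bu,\bv\in\R^{q^*}$,
\[
\int\|\nabla_{\bv}\log g(y\mid\bv)\|^2\,g(y\mid\bu)\,\mathrm dy\le C_0(1+\|\bu\|+\|\bv\|)^{C_0}.
\]
(ii) $\gamma_m(g)=O(\tau_m)$.
\end{assumption}

Part (ii) is mild. The density of $\bu_i$ is at most a constant times the standard Gaussian density. Jensen's inequality therefore gives, as in \cite{barron},
\[
\gamma_m(g)\le Cm\epsilon-\log\pi\bigl\{g':\E_{\bu\sim\cN(\bm0,\bI)}\KL\bigl(g(\cdot\mid\bu)\,\|\,g'(\cdot\mid\bu)\bigr)\le\epsilon\bigr\}
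\]
for every $\epsilon>0$. For example, let $y=f(\bu)+\cN(0,1)$, or let $y$ be binary with logit $f(\bu)$, and let $\pi$ charge every ReLU network $f$ with rational weights. Then one sequence $\tau_m$ serves all $C^1$ functions with $|f(\bm0)|+\sup\|\nabla f\|\le C$. This is because the class is totally bounded in Gaussian $L^2$, where such networks are dense.

\begin{definition}[Ensemble learner]
Set $K=\lfloor(m/\tau_m)^{1/5}\rfloor$, $k'=k=\lceil K^4\tau_m\rceil$, $L=\lceil\exp(K^3\tau_m)\rceil$ and $s=q^*$. Consider the Bayesian network whose first layer is uniform on $\St(N,q^*)$ and whose link has prior $\pi$. Each candidate is the average of $K$ fresh independent draws of the first layer from its posterior given $(\bZ,\by)$.
\end{definition}

\begin{theorem}
\label{thm:opt}
Suppose that Assumption~\ref{asmp:link} holds. There are $q^*\times q^*$ matrices $\bm0\preceq\brho_{m,n}\preceq\bI$ and sets $\mathcal B_m\subset[m]$ of size $o(m)$, depending only on $g$ and $\tau_m$, with the following property. Let $m\to\infty$ along any sequence with $n/m\to\kappa\in(0,1)$, $n\notin\mathcal B_m$ and $\brho_{m,n}\to\brho$. Then $\brho\prec\bI$. Put $\bLa=\brho(\bI-\brho)^{-1}$.
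\begin{enumerate}
\item[(a)] Every learner with fixed $s$ has $\br\preceq\brho+o_p(1)\bI$. The ensemble learner has $\br\to\brho$ in probability, and its test satisfies $\pr(p_j\le\alpha)\to\Psi_{q^*}(\bh^\top\bLa\bh)$ whenever $\bh_j\to\bh$.
\item[(b)] Take any sequence of level-$\alpha$ tests, and average the power of each uniformly over all $\bB$ with $\bh_j=\bh$. Along a subsequence, these functions of $\bh$ converge locally uniformly to the power function of a level-$\alpha$ test of $\bh=\bm0$ based on one draw from $\cN(\bLa^{1/2}\bh,\bI)$.
\item[(c)] If $\brho\succ\bm0$, then for every $\lambda>0$,
\[
\lim\ \sup_{\varphi\text{ of level }\alpha}\ \ \inf_{\bB:\ \bh_j^\top\bLa\bh_j=\lambda}\E_{\bB}\varphi=\Psi_{q^*}(\lambda),
\]
and the one-fit test with the ensemble learner attains this limit.
\end{enumerate}
\end{theorem}

The convergence of $\brho_{m,n}$ can always be arranged by passing to a subsequence. By (a), the condition $\brho\succ\bm0$ says that some learner achieves a nonvanishing alignment in every signal direction. For a single index it is no restriction, because (b) shows that no test has maximin power above $\alpha$ at bounded effects when $\brho=0$. The set $\mathcal B_m$ removes the dimensions near which the best alignment jumps, since there even $o(m)$ dummies may matter.

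\section{Discussion}
\emph{Summary of Contributions.}
After masking, the output of any learner can be analyzed as if it were a least squares estimate. This gives exact tests and FDR control under unknown correlation from one fit. The design of the network then has a single goal, alignment, whose trace can be estimated from the dummies. The best achievable alignment gives the best achievable power.

\emph{Limitations and Future Directions.}
The ensemble learner needs posterior samples and $e^{o(m)}$ candidates. Theorem~\ref{thm:opt} shows that the testing step loses nothing, but not that SGD reaches the optimal alignment. It concerns one feature at a time, and we do not claim optimality of the selected set. When $\brho$ is nonzero and singular, our test uses more degrees of freedom than necessary.

The random rotation also hides coordinatewise structure. Rotation-equivariant training such as that of \cite{sawaya} is unaffected by it, but sparse penalties and convolutional first layers lose their advantage. Finally, we have no guarantee when the null features are discrete, and we report no numerical experiments.

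\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:inv}}
Condition on $(\bX\bB,\by)$, and let $\mathcal G$ be the compact group of matrices in $O(m)$ that fix $\bX\bB$. By Assumption~\ref{asmp:loi} and the definition of $\bD$, the law of $(\bX,\bD)$ is invariant under left multiplication by $\mathcal G$. This action does not change $\bR$. Hence the conditional law of $\bF$ given $(\bR,\bX\bB,\by)$ is $\mathcal G$-invariant. It is supported on
\[
\{\bF\in\St(m,N):\bF\bR\bB=\bX\bB\},
\]
where $\bR\bB$ is padded with zeros. Any two elements of this set differ by a matrix in $O(m)$, and that matrix fixes $\bX\bB$. So $\mathcal G$ acts transitively, and the invariant law is unique.

Let $\bU\in O(N)$ fix $\cV$ pointwise. The map $\bF\mapsto\bF\bU^\top$ preserves the set above and commutes with $\mathcal G$. It therefore preserves the invariant law. Since $\bO$ is uniform and independent, $(\bF\bU^\top,\bO\bU^\top)$ has the same law as $(\bF,\bO)$ given $(\bR,\by)$. This substitution leaves $\bZ$ unchanged, and hence also the output of the learner. It replaces each $\bOm_l$ by $\bU\bOm_l$. \qed

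\subsection{Proof of Theorem~\ref{thm:exact}}
Let $\cW=\cV^\perp\cap\R^{n+k}$. An orthogonal transformation $\bU$ of $\cW$, extended by the identity, fixes $\cV$ and the selection coordinates. It does not change the selected index. By Proposition~\ref{prop:inv}, $\bU\bOm$ and $\bOm$ have the same conditional law.

Put $\bGa=\bOm^\top\bP_{\cW}\bOm$. If $\bGa$ is singular, so is $\bOm_{\calb}^\top\bOm_{\calb}\preceq\bGa$. Otherwise, condition on $(\bR,\bZ,\by,\bGa,\bP_{\cW}^\perp\bOm)$, none of which is changed by $\bU$. Then $\bP_{\cW}\bOm\bGa^{-1/2}$ is a uniform orthonormal $s$-frame in $\cW$. On an enlarged probability space we can write
\[
\bP_{\cW}\bOm\bGa^{-1/2}=\bP_{\cW}\bG\bJ^{-1/2},\qquad \bJ=\bG^\top\bP_{\cW}\bG,
\]
where $\bG$ is standard Gaussian and independent of the conditioning variables. In particular, $\bOm_{\calb}$ then has rank $s$ almost surely.

The statistic \eqref{eq:stat} does not change if $\bOm$ is multiplied on the right by an invertible matrix. Multiplying by $\bGa^{-1/2}\bJ^{1/2}$ gives, for all $j\in[n]$,
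\begin{equation}
\label{eq:rep}
T_j^2=k\,\bv_j^\top(\bG_{\calb}^\top\bG_{\calb})^{-1}\bv_j,\qquad
\bv_j=\bJ^{1/2}\bGa^{-1/2}\bOm^\top\bP_{\cV}\ba_j+\bG^\top\bP_{\cW}\ba_j .
\end{equation}
For null $j$ we have $\ba_j\in\cW$, so $\bv_j=\bG^\top\ba_j$. This standard Gaussian vector involves only the first $n$ rows of $\bG$ and is independent of $\bG_{\calb}$. Thus $T_j^2$ has Hotelling's law, that is, $(k-s+1)T_j^2/(ks)\sim F_{s,k-s+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:fdr}}
\label{sec:pf-fdr}
For null $j$ we have $\cE_j\subset\cW$. Hence $\bU_j\bOm$ has the same law as $\bOm$ given $\bR$, and \eqref{eq:calib} yields $\E[\bm1\{j\in\hat S\}/(|\hat S|\vee1)]\le\alpha/n$. Summing over $j\in\Sc$ proves the theorem.

It remains to check that the BY rule is calibrated. Fix $\bOm$. The preceding proof, with $\cE_j$ in place of $\cW$, shows that $p_j(\bU_j\bOm)$ is either uniform or identically one. Put $c=\alpha/(n\sum_{i\le n}i^{-1})$. The BY rule selects $j$ only if $p_j\le c|\hat S|$. Almost surely, then,
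\[
\frac{\bm1\{j\in\hat S\}}{|\hat S|\vee1}\le\sum_{i=1}^n\frac1i\,\bm1\{(i-1)c<p_j\le ic\},
\]
and the right-hand side has mean at most $\alpha/n$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}
Let $d=\dim\cW=n+k-q^*$, so that $d\ge k$ and $N-q^*=d+k$. If $\bv$ is a uniform unit vector in $\cV^\perp$ and $0<\epsilon<1$, then by \cite[Lemma~2.2]{dasgupta},
\[
\pr\left(\left|\tfrac{d+k}{k}\|\bv_{\sel}\|^2-1\right|>\epsilon\right)\le2e^{-k\epsilon^2/12}.
\]
By Proposition~\ref{prop:inv}, the column space of $\bP_{\cV}^\perp\bOm_l$ is a uniform subspace of $\cV^\perp$, given its dimension. Apply the bound with $\epsilon/2$ to a $1/4$-net of its unit sphere, of size at most $9^s$. With probability at least $1-2\cdot9^sLe^{-k\epsilon^2/48}$, for all $l$,
\begin{equation}
\label{eq:jl}
(1-\epsilon)\,\bOm_l^\top\bP_{\cV}^\perp\bOm_l\preceq\tfrac{d+k}{k}(\bOm_l)_{\sel}^\top(\bOm_l)_{\sel}\preceq(1+\epsilon)\,\bOm_l^\top\bP_{\cV}^\perp\bOm_l .
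\end{equation}
Since $\log L=o(k)$, we can let $\epsilon\to0$ while this probability tends to one. Taking traces and using $\tr(\bOm_l^\top\bP_{\cV}^\perp\bOm_l)=s-\tr\br_l$ proves (a).

Put $\bA=\bTh^\top\bOm$. Then $\br=\bA\bA^\top$ and $\bOm^\top\bP_{\cV}^\perp\bOm=\bI-\bA^\top\bA$. Since $\bGa=\bI-\bA^\top\bA-\bOm_{\sel}^\top\bOm_{\sel}$ and $k\le d$, inequality \eqref{eq:jl} places $\bGa$ between $(1\mp\epsilon)\frac d{d+k}(\bI-\bA^\top\bA)$. Also $\bA(\bI-\bA^\top\bA)^{-1}\bA^\top=\br(\bI-\br)^{-1}$. Hence
\[
\bmu_j=\sqrt d\,\bGa^{-1/2}\bOm^\top\bP_{\cV}\ba_j
\quad\text{satisfies}\quad
\|\bmu_j\|^2=(1+o_p(1))\lambda_j .
\]
Both $\bJ/d$ and $\bG_{\calb}^\top\bG_{\calb}/k$ converge to $\bI_s$ in probability. By \eqref{eq:rep},
\begin{equation}
\label{eq:approx}
|T_j|=(1+o_p(1))\,\bigl\|(\bI+o_p(1))\bmu_j+\bG^\top\bP_{\cW}\ba_j\bigr\| ,
\end{equation}
and all the error terms are uniform in $j$. Given $(\bR,\bmu_j)$, the vector $\bG^\top\bP_{\cW}\ba_j$ has law $\cN(\bm0,(1-\|\bh_j\|^2/n)\bI_s)$. The critical value of $T_j^2$ converges to that of the chi-squared test. Treating bounded and large values of $\lambda_j$ separately gives (b).

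For (c), a union bound gives $\max_j\|\bG^\top\bP_{\cW}\ba_j\|\le(1+o_p(1))\sqrt{2\log n}$. For fixed $\epsilon>0$, the smallest eigenvalue of $\bG_{\calb}^\top\bG_{\calb}$ is below $(1-\epsilon)k$ with probability $e^{-\Omega(k)}=o(n^{-2})$. So the null critical value of $|T_j|$ at level $\alpha/(n\sum_{i\le n}i^{-1})$ is at most $(1+o(1))\sqrt{2\log n}$. Every feature beyond this value is selected by the BY rule. Since $3>2\sqrt2$, claim (c) follows from \eqref{eq:approx}. \qed

\begin{proof}[Proof for Example~\ref{ex:even}]
In the coordinates of $\bF$, a gradient step multiplies $\bw$ by $\bI+\bA$, where $\bA=\bF^\top\operatorname{diag}(\psi(y_i))\bF$ and $\|\bA\|_{\mathrm{op}}\le1/2$. Here $\bTh$ is a unit vector and $\bF\bTh=\bu/\|\bu\|$, with $\bu=\bX\bbeta$. Thus $\hat c=\bTh^\top\bA\bTh$ converges to $\E[\psi(y_i)u_i^2]>0$.

For a unit vector $\bv\perp\bTh$, the proof of Proposition~\ref{prop:inv} shows that $\bF\bv$ is uniform on the unit sphere of $\bu^\perp$ given $(\bR,\bu,\by)$. The forms $\bv^\top\bA\bv$ and $\bv^\top\bA\bTh$ are $1$-Lipschitz in $\bF\bv$, with conditional means $O_p(m^{-1/2})$ and $0$. Concentration on the sphere and a net give $\|\bA-\hat c\bTh\bTh^\top\|_{\mathrm{op}}\le C'\sqrt{N/m}$ with probability tending to one.

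For $m\ge Cn$, the matrix $\bI+\bA$ thus has a constant spectral gap. By the Davis--Kahan theorem and the geometric convergence of power iteration, $1-\br\le C''N/m$ after $\lceil C\log m\rceil$ steps. Moreover $\br<1$, since the iterate has a density. Finally, $1/[(\bX^\top\bX)^{-1}]_{jj}$ is $\Var(x_{ij}\mid\bx_{i,\setminus j})$ times a $\chi^2_{m-n+1}$ variable. So \eqref{eq:lambda} gives $\lambda_j\ge c\,m\beta_j^2\Var(x_{ij}\mid\bx_{i,\setminus j})$ for all $j$, with probability tending to one. Apply Theorem~\ref{thm:power}(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
Write $q=q^*$. Constants $C$ may depend on $q$ and on the constants in Assumption~\ref{asmp:link}. For $q\le n<m$, the \emph{Bayes model of dimension $n$} is defined as follows.
\begin{itemize}
\item $\bTh\in\St(n,q)$ and $\bQ\in\St(m,n)$ are independent and uniform.
\item $\bu_i^\top$ is the $i$th row of $\sqrt m\,\bQ\bTh$, and $y_i\sim g(\cdot\mid\bu_i)$ independently.
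\item $\bzeta_t=t\bTh+\bm\eta_t$, where $\bm\eta$ is an independent standard Brownian motion in $\R^{n\times q}$.
\end{itemize}
This is the model of the theorem with a uniform prior on $\bB$. The side information $\bzeta$ is used only in the proof.

Let $\Pi_t$ be the posterior of $\bTh$ given $\bQ$, $\by$ and the path of $\bzeta$ up to time $t$. It depends on the path only through $\bzeta_t$. Let $\mTh_t$ be its mean and $\bC_t$ its $nq\times nq$ covariance matrix. Define
\[
\brho(n,t)=\E[\mTh_t^\top\mTh_t],\qquad \brho_{m,n}=\brho(n,\tau_m).
\]
We use two facts repeatedly. A posterior draw $\bTh'$ has the same joint law with the observations as $\bTh$. Each moment of $\bu_i$ is bounded uniformly in $m$. Primes on $\bu_i$ indicate that it is computed from $\bTh'$.

\begin{lemma}
\label{lem:mono}
In the semidefinite order, $\brho(n,t)$ is nondecreasing in $t$ and nonincreasing in $n$.
\end{lemma}
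\begin{proof}
The matrix $\bI-\brho(n,t)$ is the minimum mean squared error matrix for estimating $\bQ\bTh$, so it increases when the observations are degraded. This gives monotonicity in $t$. To pass from $n$ to $n+1$, append a uniform orthogonal column to $\bQ$, a zero row to $\bTh$ and an independent Brownian row to $\bzeta$. Then apply an independent uniform rotation of $\R^{n+1}$ to all three. The result is the Bayes model of dimension $n+1$ with the same $\bQ\bTh$, and its observations are a randomized function of the old ones.
\end{proof}

Define
\[
\mathcal B_m=\{n:\ q\le n<m-2k,\ \ \tr\brho_{m,n}-\tr\brho_{m,n+2k}>K^{-1/2}\}.
\]
By Lemma~\ref{lem:mono}, these differences are nonnegative and sum to at most $2kq$. Since $k\le m/K+1$ and $K\to\infty$, we get $|\mathcal B_m|\le2kqK^{1/2}=o(m)$.

For $0\le t_0\le t\le m$ and a unit vector $\be\in\R^q$, set
\[
f_t=\log\int\prod_{i=1}^m\frac{g(y_i\mid\bu_i')}{g(y_i\mid\bu_i)}\,
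\exp\Bigl\{\langle\bzeta_{t_0},\bTh'\rangle+\langle(\bzeta_t-\bzeta_{t_0})\be,\bTh'\be\rangle-\tfrac{t-t_0}2\Bigr\}\,\mathrm d\bTh',
\]
where $\mathrm d\bTh'$ is the uniform measure. The norms $\|\bTh'\|_F$ and $\|\bTh'\be\|$ are constant. So the normalized integrand is the posterior density when $\bzeta$ is observed in full up to time $t_0$, and only $\bzeta\be$ is observed from $t_0$ to $t$. Write $\E'$ for the average over $\bTh'$ under this posterior.

\begin{lemma}
\label{lem:var}
$\Var f_t\le Cm^{11/10}$.
\end{lemma}
\begin{proof}
By rotation invariance, the conditional law of $f=f_t$ given $\bTh$ does not depend on $\bTh$. The same is true of every expectation below. We may therefore fix $\bTh$.

\emph{Step 1: The variance given $\bQ$.}
Given $\bQ$, the variables $y_1,\ldots,y_m$ and $\bm\eta$ are independent, and we use the Efron--Stein inequality. The gradient of $f$ in $\bm\eta_{t_0}$ has squared norm at most $q$, and its gradient in $(\bm\eta_t-\bm\eta_{t_0})\be$ has norm at most one. By the Gaussian Poincar\'e inequality, $\bm\eta$ contributes at most $qm$.

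Deleting the $i$th factor from the product changes $f$ by
\[
\Delta_i=\log\E'_{(i)}\frac{g(y_i\mid\bu_i')}{g(y_i\mid\bu_i)},
\]
where $\E'_{(i)}$ is the posterior average without $y_i$. Integrating over $y_i$ alone gives $\E_{y_i}e^{\Delta_i}=1$, so $\E_{y_i}(\Delta_i)_+^2\le2$. For the negative part, apply Jensen's inequality and then Assumption~\ref{asmp:link}(i) along the segment from $\bu_i$ to $\bu_i'$:
\[
\E_{y_i}(\Delta_i)_-^2\le\E'_{(i)}\E_{y_i}\log^2\frac{g(y_i\mid\bu_i')}{g(y_i\mid\bu_i)}\le C\,\E'_{(i)}(1+\|\bu_i\|+\|\bu_i'\|)^{C}.
\]
The last expression has a bounded second moment. Hence $V=\Var(f\mid\bQ)$ satisfies $\|V\|_{L^2}\le Cm$. Deleting the factors one after another shows in the same way that $f\in L^2$.

\emph{Step 2: The variance of $\bar f(\bQ)=\E[f\mid\bQ]$.}
The Poincar\'e inequality on $SO(m)$, a consequence of \cite[Theorem~5.16]{meckes}, gives $\Var\bar f\le(C/m)\E|\nabla\bar f|^2$. Here $|\nabla\bar f|$ is the largest derivative of $\bar f$ along the curves $e^{\epsilon\bA}\bQ$, with $\bA$ antisymmetric and $\|\bA\|_F=1$.

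Let $\bS(\bTh')\in\R^{m\times q}$ have rows $\nabla\log g(y_i\mid\bu_i')^\top$. Differentiating both $f$ and the density of $\by$, we find that the derivative of $\bar f$ along $\bA$ is
\[
\sqrt m\;\E\Bigl[\E'\langle\bS(\bTh'),\bA\bQ\bTh'\rangle+(f-1)\langle\bS(\bTh),\bA\bQ\bTh\rangle\Bigm|\bQ\Bigr].
\]
The integrand is integrable, so Fubini's theorem justifies this formula as a weak derivative. We have $\E\,\E'\|\bS(\bTh')\|_F^2=\E\|\bS(\bTh)\|_F^2\le Cm$. Given $\bQ$, the rows of $\bS(\bTh)$ are independent and centered, with second moments at most $M=C\max_i(1+\|\bu_i\|)^{C}$. Therefore $\|\E[f\bS(\bTh)\mid\bQ]\|_F^2\le MV$. Since $\|M\|_{L^2}\le Cm^{1/10}$, we obtain
\[
\E|\nabla\bar f|^2\le Cm\,(m+\E[MV])\le Cm^{21/10}.
\]
Adding $\E V$ and $\Var\bar f$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:conc}
There is a sequence $\epsilon_m\to0$ such that, for every $n$, each of the intervals $[0,\tau_m]$ and $[\tau_m,2\tau_m]$ contains a time $t$ with
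\begin{equation}
\label{eq:conc}
\E\|\bC_t\|_F^2+\E\|\mTh_t^\top\mTh_t-\brho(n,t)\|_F^2\le\epsilon_m .
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=m^{2/3}$ and $\delta=q/\lfloor\tau_m/\ell\rfloor$, so that $\delta\to0$. Since $\tr\brho(n,t)$ is nondecreasing with values in $[0,q]$, the given interval contains a subinterval $[t_0,t_0+\ell]$ on which it increases by at most $\delta$. The process $\mTh_t$ is a martingale, so
\begin{equation}
\label{eq:flat}
\E\|\mTh_{t_0+\ell}-\mTh_{t_0}\|_F^2\le\delta .
\end{equation}
By It\^o's formula, $\mathrm d\mTh_t=\bC_t(\mathrm d\bzeta_t-\mTh_t\,\mathrm dt)$, and the innovation in parentheses is a Brownian increment. The left side of \eqref{eq:flat} thus equals the integral of $\E\|\bC_t\|_F^2$. Choose $t$ in the subinterval with $\E\|\bC_t\|_F^2\le\delta/\ell$.

Now fix a unit vector $\be$. Let $\bw_{t'}=\E'[\bTh'\be]$ be the posterior mean associated with $f_{t'}$. It\^o's formula gives
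\[
f_{t_0+\ell}-f_{t_0}=\int_{t_0}^{t_0+\ell}\langle\bw_{t'},\mathrm d\bzeta_{t'}\be-\bw_{t'}\,\mathrm dt'\rangle+\frac12\int_{t_0}^{t_0+\ell}\|\bw_{t'}\|^2\,\mathrm dt' .
\]
The first integral is a martingale increment of variance at most $\ell$. By Lemma~\ref{lem:var}, the time average of $\|\bw_{t'}\|^2$ has standard deviation at most $Cm^{11/20}/\ell$, which tends to zero.

The observations defining $\bw_{t'}$ contain those at time $t_0$ and are contained in those at time $t_0+\ell$. Hence \eqref{eq:flat} gives $\E\|\bw_{t'}-\mTh_{t_0}\be\|^2\le\delta$, and likewise $\E\|\mTh_t\be-\mTh_{t_0}\be\|^2\le\delta$. All these vectors have norm at most one, so $\Var\|\mTh_t\be\|^2\to0$ uniformly in $n$ and $\be$. Polarization gives \eqref{eq:conc}.
\end{proof}

We record two consequences of \eqref{eq:conc}. First, suppose that $\bA$ has $n$ rows, has bounded Frobenius norm, and is independent of $\bTh$ given the observations. Then $\E\|\bA^\top(\bTh-\mTh_t)\|_F^2\le C\,\E\|\bC_t\|_{\mathrm{op}}$, so
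\begin{equation}
\label{eq:orth}
\bA^\top(\bTh-\mTh_t)=o_p(1).
\end{equation}
Second, independent draws $\bTh',\bTh''$ from $\Pi_t$ satisfy
\begin{equation}
\label{eq:shell}
(\bTh'-\mTh_t)^\top(\bTh'-\mTh_t)=\bI-\brho(n,t)+o_p(1),\qquad
(\bTh'-\mTh_t)^\top(\bTh''-\mTh_t)=o_p(1).
\end{equation}
The first relation follows from $\bTh'^\top\bTh'=\bI$ and \eqref{eq:orth} with $\bA=\mTh_t$. In the second, the mean squared Frobenius norm is at most $q\,\E\|\bC_t\|_F^2$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
In the model of the theorem, $\bF$ is uniform on $\St(m,N)$. Hence $\bZ/\sqrt m$ is uniform and independent of $\bO$. Moreover $\bO\bTh$ is uniform on $\St(N,q)$, and $\bX\bB=\bZ\bO\bTh$. So the learner faces the Bayes model of dimension $N$, without side information, whatever $\bB$ is. The alignments and the selected index are functions of $\bZ$, $\by$, $\bO\bTh$, the last $k'$ columns of $\bO$ and the learner's randomness. Their law therefore does not depend on $\bB$.

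\emph{Step 1: The ensemble contains a good candidate.}
Work in the Bayes model of dimension $N=n+2k$, and take $t\in[\tau_m,2\tau_m]$ from Lemma~\ref{lem:conc}. Suppose first that $\bXi$ is the average of $K$ draws from $\Pi_t$. Then $\E\|\bXi-\mTh_t\|_F^2\le q/K$. By \eqref{eq:shell} and Lemma~\ref{lem:mono}, the trace of its alignment is
\[
q-\|\bP_{\Col(\bXi)}^\perp\bTh\|_F^2\ge q-\|\bTh-\bXi\|_F^2\ge\tr\brho_{m,N}-o_p(1).
\]
Fix $\epsilon>0$, and let $\mathcal A$ be the set of $K$-tuples whose average has alignment of trace at least $\tr\brho_{m,N}-\epsilon$. This set depends on $\bTh$. We have shown that $\Pi_t^{\otimes K}(\mathcal A)\ge1/2$ with probability tending to one.

The learner samples from a different posterior $\tilde\Pi$, since it has neither $g$ nor $\bzeta_t$. Consider the reference model in which the link is drawn from $\pi$ and $\bzeta_t$ is pure noise. Its posterior is $\tilde\Pi$. The divergence of the true law of $(\bTh,\bQ,\by,\bzeta_t)$ from the reference law is $\gamma_m(g)+qt/2$. By the chain rule,
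\[
\E\KL(\Pi_t\,\|\,\tilde\Pi)\le\gamma_m(g)+qt/2\le C\tau_m .
\]
Markov's inequality gives $\KL(\Pi_t^{\otimes K}\,\|\,\tilde\Pi^{\otimes K})\le CK^2\tau_m$ with probability at least $1-1/K$. Any probability measures $\mu,\nu$ satisfy $\mu(\mathcal A)\log(1/\nu(\mathcal A))\le\KL(\mu\,\|\,\nu)+\log2$. So, with probability tending to one,
\[
\tilde\Pi^{\otimes K}(\mathcal A)\ge\tfrac14\exp(-2CK^2\tau_m).
\]
The learner draws $L\ge\exp(K^3\tau_m)$ independent tuples, so one of them lies in $\mathcal A$ with probability tending to one. All their averages have rank $q$ almost surely, because $\tilde\Pi$ has a density. Since $\log L=o(k)$, Theorem~\ref{thm:power}(a) applies. Using $n\notin\mathcal B_m$, we conclude that the ensemble learner has
\begin{equation}
\label{eq:lower}
\tr\br\ge\tr\brho_{m,N}-o_p(1)\ge\tr\brho-o_p(1).
\end{equation}

\emph{Step 2: No learner does better.}
From now on, work in the Bayes model of dimension $n$, with $t\in[0,\tau_m]$ from Lemma~\ref{lem:conc}. For any learner, let $\bA$ consist of the first $n$ rows of $\bOm$. It is a function of $(\bQ,\by)$ and independent randomness, and $\bA\bA^\top\preceq\bI$. By \eqref{eq:orth} and \eqref{eq:conc},
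\[
\br=\bTh^\top\bA\bA^\top\bTh=\mTh_t^\top\bA\bA^\top\mTh_t+o_p(1)\preceq\brho(n,t)+o_p(1)\bI\preceq\brho+o_p(1)\bI .
\]
For the ensemble learner, \eqref{eq:lower} shows that the gaps in both inequalities have vanishing trace. Hence $\br\to\brho$ in probability, and also $\brho(n,t)\to\brho$.

\emph{Step 3: Power functions are equicontinuous.}
By Assumption~\ref{asmp:link}(i), the squared Hellinger distance between $g(\cdot\mid\bu)$ and $g(\cdot\mid\bv)$ is at most $C\|\bu-\bv\|^2(1+\|\bu\|+\|\bv\|)^{C}$. Sum over the observations, average over $\bQ$, and use $t\le m$ for the side information. This shows that the laws of $(\bQ,\by,\bzeta_t)$ under two parameters $\bTh_1,\bTh_2$ are within $C\sqrt m\,\|\bTh_1-\bTh_2\|_F$ in total variation.

Given $\bh_j=\bh$, we can write
\[
\bTh=\ba_j\bh^\top/\sqrt n+\bTh_0(\bI-\bh\bh^\top/n)^{1/2},
\]
where $\bTh_0$ is a uniform orthonormal $q$-frame in $\ba_j^\perp$. On bounded sets this expression is $C/\sqrt n$-Lipschitz in $\bh$ for large $n$. Let $\varphi_m$ be any $[0,1]$-valued functions of $(\bQ,\by,\bzeta_t)$. Since $m/n$ is bounded, the functions
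\[
\psi_m(\bh)=\E[\varphi_m\mid\bh_j=\bh]
\]
are equicontinuous on bounded sets. Along a subsequence they converge locally uniformly to a continuous function $\psi$.

\emph{Step 4: The limit experiment.}
Let $\bz_m=\sqrt n\,\mTh_t^\top\ba_j$. The joint law of $(\mTh_t,\bTh',\bTh'')$ is invariant under rotations of $\R^n$. To compute the law of their projections on $\ba_j$, we may therefore replace $\ba_j$ by an independent uniform unit vector. By \eqref{eq:conc}, $\bz_m$ converges in law to $\cN(\bm0,\brho)$. By \eqref{eq:shell}, the vectors $\sqrt n(\bTh'-\mTh_t)^\top\ba_j$ and $\sqrt n(\bTh''-\mTh_t)^\top\ba_j$ converge jointly to independent $\cN(\bm0,\bI-\brho)$ vectors.

For $\bv\in\R^q$, consider the posterior characteristic function
\[
\chi_m(\bv)=\E\bigl[e^{\mathrm i\langle\bv,\bh_j-\bz_m\rangle}\bigm|\bQ,\by,\bzeta_t\bigr],
\qquad\text{and put}\qquad \chi(\bv)=e^{-\bv^\top(\bI-\brho)\bv/2}.
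\]
The joint convergence gives $\E\chi_m\to\chi$ and $\E|\chi_m|^2\to\chi^2$, so $\chi_m\to\chi$ in $L^2$. Along a further subsequence, $(\bh_j,\bz_m,\varphi_m)$ therefore converges in law to a triple $(\bh,\bz,\varphi)$ in which $\bz\sim\cN(\bm0,\brho)$, and $\bh-\bz\sim\cN(\bm0,\bI-\brho)$ is independent of $(\bz,\varphi)$.

In this limit, $\varphi$ is independent of $\bh$ given $\bz$, and $\bz$ given $\bh$ has law $\cN(\brho\bh,\brho-\brho^2)$. Put $\bar\varphi(\bz)=\E[\varphi\mid\bz]$. Integrating against compactly supported continuous functions of $\bh$ yields
\begin{equation}
\label{eq:limit}
\psi(\bh)=\E\,\bar\varphi\bigl(\brho\bh+(\brho-\brho^2)^{1/2}\bw\bigr),\qquad\bw\sim\cN(\bm0,\bI),
\end{equation}
for almost every $\bh$.

Suppose that $\brho\be=\be$ for a unit vector $\be$. Then $\be^\top(\bh_j-\bz_m)\to0$ in probability. The choice $\varphi_m=\bm1\{\be^\top\bz_m>0\}$ would give $\psi(\bh)=\bm1\{\be^\top\bh>0\}$ almost everywhere, contradicting the continuity of $\psi$. Hence $\brho\prec\bI$. The argument of $\bar\varphi$ in \eqref{eq:limit} can now be written as
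\[
(\brho-\brho^2)^{1/2}(\bLa^{1/2}\bh+\bw).
\]
So the right side of \eqref{eq:limit} is the power function of a test based on $\cN(\bLa^{1/2}\bh,\bI)$. It is continuous, and \eqref{eq:limit} holds for every $\bh$.

\emph{Step 5: Conclusion.}
For the ensemble learner, $\br\to\brho\prec\bI$ and $(N-q)/n\to1$. If $\bh_j\to\bh$, then $\lambda_j\to\bh^\top\bLa\bh$ in probability. Together with Step~2, Theorem~\ref{thm:power}(b) proves (a).

If the tests $\varphi_m$ have level $\alpha$, then $\psi(\bm0)\le\alpha$, and Step~4 proves (b).

For (c), the worst-case power of $\varphi_m$ is at most the average of $\psi_m(\bh)$ with $\bLa^{1/2}\bh$ uniform on the sphere of radius $\sqrt\lambda$. In the limit experiment, the likelihood ratio of this mixture against $\bh=\bm0$ is an increasing function of the norm of the observation. By (b) and the Neyman--Pearson lemma, every subsequential limit of the worst-case power is at most $\Psi_q(\lambda)$. The one-fit test has level $\alpha$ by Theorem~\ref{thm:exact}. By (a), its power converges to $\Psi_q(\lambda)$ uniformly on the compact set $\{\bh:\bh^\top\bLa\bh=\lambda\}$.
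\end{proof}

\end{document}
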